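\documentclass[12pt]{article}
\usepackage[top=1in,bottom=1in,left=0.8in,right=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hist}{\mathcal{H}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\cut}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{\rule{\textwidth}{0.4mm}\\ \textsc{A Sharp Threshold for Hints in Anytime Adaptive Control of Linear Quadratic Regulator Systems}\\ \rule{\textwidth}{0.4mm}}
\author{Claude}
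\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive linear-quadratic control with $n$ states, $m$ inputs and unknown matrices $A$ and $B$ is considered when the controller is allowed $\beta$ further bits of hint whenever the elapsed time doubles. If the horizon $T$ is known, every $\beta>0$ lowers the regret exponent below $1/2$. We show that this fails for controllers that must do well at all times. Their optimal expected regret has order $\sqrt T$ for $\beta<nm/4$, order $\sqrt T/\log T$ for $\beta=nm/4$, and order $T^{1-2\beta/(nm)}$ for $nm/4<\beta<nm/2$. These rates follow from a necessary and sufficient condition that covers arbitrary hint budgets. The lower bounds hold at almost every system, whatever the hints say. We also treat a single hint of unlimited length. For $0<\rho<1/2$, the supremum of the Hausdorff dimensions of the sets of systems with invertible $A$ on which regret $\mathcal O(T^\rho)$ is attainable equals $\min\{n^2/(1-\rho),\,n^2+nm\rho\}$. At $\rho=1/2$ it jumps to $n^2+nm$.
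\end{abstract}

\section{Introduction}
In a linear-quadratic regulator (LQR) system, a state $x_t\in\real^n$ is driven by a control $u_t\in\real^m$ and by Gaussian noise $w_t$ through
\[
x_{t+1}=Ax_t+Bu_t+w_t,
\]
and each step has a quadratic cost. For known $A$ and $B$, the Riccati equation yields an optimal linear feedback~\cite{Ber}. For unknown $A$ and $B$, control conflicts with identification, because a fixed feedback reveals only the closed-loop matrix~\cite{Pol}.

The price of this conflict is measured by the \emph{regret}, the cost paid over $T$ steps in excess of the optimal cost. Regret of order $\sqrt T$, up to logarithms, was obtained in~\cite{AS}, and with efficient algorithms in~\cite{CKM,MTR}. This order cannot be improved in general~\cite{SF,ZS}. Exact prior knowledge changes the answer. Polylogarithmic regret is possible when $B$ is known, or when $A$ is known and the optimal gain has full row rank~\cite{CCK,JP}, and also under other identifiability conditions~\cite{FTM,VZL}. For affine families of systems, Liu~\cite{Liu} showed that the local minimax regret is bounded, logarithmic or of square-root order, and determined which case occurs.

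Akbari, Gharesifard and Linder~\cite{AGL} replaced prior knowledge by \emph{hints} that arrive at geometrically spaced times. Their regret is $\mathcal O(\log^2T)$, and they ask which other kinds of hint would suffice. Their hints make the error in $B$ decay like $1/t$. Supplied digit by digit, this accuracy takes $nm$ bits per doubling of time. We ask what slower hints can do. In particular, does every steady supply of hints improve on the rate $\sqrt T$?

Bits have been traded against regret in bandit problems~\cite{SMWM}. For LQR, the closest work that we know is by Han, Kostina and Hassibi~\cite{HKH}, who limit the link from the plant to the controller. They show that regret $\mathcal O(T^\alpha)$ with $1/2\le\alpha<1$ needs $\Omega(nm(1-\alpha)\log T)$ bits on that link, and that $\mathcal O(\log T)$ bits give nearly square-root regret. Our controller sees the state exactly, so it reaches $\sqrt T$ unaided. The issue is how much its own data add to the hints below that rate.

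\textbf{Contribution:}
We characterize the regret rates that can be maintained at all times with a given hint budget (Theorem~\ref{thm:main}). With $\beta$ bits per doubling of time, the optimal rate is
\begin{equation}\label{eq:fbeta}
f_\beta(T)=\begin{cases}
\sqrt T, & 0\le\beta<nm/4,\\
\sqrt T/\ln(e^2T), & \beta=nm/4,\\
T^{1-2\beta/(nm)}, & nm/4<\beta<nm/2.
\end{cases}
\end{equation}
A controller designed for one horizon attains $T^{1/2-\beta/(nm)}$ with the same budget (Proposition~\ref{prop:known}). Thus an unknown horizon costs a polynomial factor, and no doubling trick can remove it. The same method determines how much uncertainty a single hint can leave while still giving a regret exponent below $1/2$ (Theorem~\ref{thm:dim}).

\textbf{Mathematical Notation:}
The symbol $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices, $\|\cdot\|_\infty$ is the largest absolute entry, and $\cut{M}=\min\{1,\|M\|\}$. We put $d=nm$. The logarithm $\log$, the entropy $H$, the differential entropy $h$ and the mutual information $I(\cdot\,;\cdot)$ are in base $2$. The \emph{regression} of $y_t$ on $x_t$ over a set of times is $(\sum y_tx_t^\top)(\sum x_tx_t^\top)^\dagger$, where $\dagger$ is the pseudoinverse.

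\section{Background and Problem Statement}
\subsection{Discrete-Time Linear Quadratic Regulator Control}
The true system $\theta_*=(A_*\ B_*)$ starts at $x_1=0$ and follows
\[
x_{t+1}=A_*x_t+B_*u_t+w_t,
\]
where the $w_t\sim\mathcal N(0,\sigma^2I_n)$ are independent and $\sigma>0$. Step $t$ costs $x_t^\top Qx_t+u_t^\top Ru_t$, with known $Q,R\succ0$. For a stabilizable pair $\theta=(A\ B)$, let $P(\theta)\succ0$ be the stabilizing solution of the Riccati equation, $K(\theta)$ the optimal gain, and $F(\theta)=A+BK(\theta)$ the stable closed-loop matrix. These are smooth functions on the open set of stabilizable pairs, and
\begin{equation}\label{eq:ric}
RK+B^\top PF=0,\qquad P=Q+K^\top RK+F^\top PF .
\end{equation}
A star marks their values at $\theta_*$. The optimal average cost is $J_*=\sigma^2\Tr(P_*)$.

\subsection{Adaptive Control with Hints}
A \emph{scheme} consists of a controller and an adviser who share a random seed independent of the noise. At time $t$ the controller sees $x_t$, requests some number of bits one after another, and then chooses $u_t$. Its decisions are measurable functions of the seed and of the states and bits seen so far. Each bit is an arbitrary measurable function of the same data and of $\theta_*$. The scheme has \emph{budget} $b$, a nondecreasing function, if the controller never requests more than $b(t)$ bits in total during times $1,\dots,t$. Unspent bits may therefore be used later.

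We write
\[
\Reg_T=\sum_{t=1}^T(x_t^\top Qx_t+u_t^\top Ru_t)-TJ_*,\qquad v_t=u_t-K_*x_t,\qquad D_T=\sum_{t=1}^T\|v_t\|^2 .
\]
Lemma~\ref{lem:regret} in Appendix~A converts bounds on the expected regret $\E\Reg_T$ into bounds on $\E D_T$ and back. A scheme runs forever and is not told $T$. The only exception is Proposition~\ref{prop:known}, where a different scheme is chosen for each $T$.

\section{Main Result}
We study hints that arrive over time in Section~\ref{sec:periodic}, and a hint given once in Section~\ref{sec:single}. In both cases the amount of help needed is discontinuous at the regret exponent $1/2$. The following assumptions are in force throughout.

The true system lies in a known compact set $\Theta$ of stabilizable pairs with nonempty interior. For $\eta>0$ we put $\Theta_\eta=\{(A\ B)\in\Theta:|\det A|\ge\eta\}$. Positive constants $c,C$ may change from line to line. They may depend on $\Theta,Q,R,\sigma$ and on the fixed data of the statement being proved, but not on a time index or on the particular system.

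Call a closed ball $\U$ of stabilizable pairs \emph{safe} if the matrices $A+BK(\theta')$, for $(A\ B),\theta'\in\U$, are all strict contractions in one norm. By~\eqref{eq:ric}, every small enough ball around a stabilizable $\theta$ is safe for the norm $(x^\top P(\theta)x)^{1/2}$. Fix an integer $b_0$ and a cover of $\Theta$ by at most $2^{b_0}$ safe balls. Our controllers spend $b_0$ bits at time $1$ to learn a safe ball containing $\theta_*$. This replaces the stabilizing gain that is assumed known in~\cite{AGL,CCK}. If $\Theta$ is itself a safe ball, we can take $b_0=0$.

\begin{definition}
A function $f:\mathbb N\to(0,\infty)$ is a \emph{regular rate} if $f(T)$ is nondecreasing, $f(T)/\sqrt T$ is nonincreasing, and $\sum_{t\le T}f(t)/t=\mathcal O(f(T))$.
\end{definition}

The powers $T^\rho$ with $0<\rho\le1/2$ and the functions~\eqref{eq:fbeta} are regular rates.

\section{Periodic Hints}\label{sec:periodic}
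Our controller works in epochs $\I_j=\{t:\tau_j\le t<\tau_{j+1}\}$, where $\tau_j=256^j$ and $j\ge0$. Let $\U$ be the safe ball that it has been told. In epoch $j$ it plays
\begin{equation}\label{eq:play}
u_t=K_jx_t+a_j\xi_t ,
\end{equation}
with independent $\xi_t\sim\mathcal N(0,I_m)$ and an amplitude $a_j\in[0,1]$. At the end of the epoch it computes the regression $\widetilde F_j$ of $x_{t+1}$ on $x_t$ over $\I_j$ and, if $a_j>0$, the measurement
\[
\widetilde B_j=\frac1{a_j|\I_j|}\sum_{t\in\I_j}x_{t+1}\xi_t^\top .
\]
The gain $K_0$ is optimal for the centre of $\U$. For $j\ge1$ we use the two-step update of~\cite{AGL}: hints give an estimate $B_j$, and then $A_*$ is fitted to it. With $\Pi_\U$ the projection onto $\U$,
\begin{equation}\label{eq:gain}
\theta_j=\Pi_\U\big(\widetilde F_{j-1}-B_jK_{j-1}\ \ \ B_j\big),\qquad K_j=K(\theta_j).
\end{equation}

The estimate of $B_*$ is refined in levels. Level $l$ produces $Z_l$ with $\|Z_l-B_*\|_\infty\le L4^{-l}$, and normally costs $2d$ bits. A random set of indices is \emph{marked}. If $l$ is marked, the controller waits for epoch $l$, measures $B_*$ itself, and spends one bit to have the measurement checked.

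\begin{algorithm}
\caption{\textbf{Anytime Adaptive Control with a Hint Budget}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE budget $b$, probabilities $q_1\ge q_2\ge\cdots$, radius $L\ge\max_\Theta\|B\|_\infty$
\STATE obtain $\U$ with $b_0$ bits; set $l=0$ and $Z_0=0$
\STATE mark each index $j\ge1$ independently with probability $q_j$
\STATE set $a_j=\tau_j^{-1/4}$ if $j$ is marked and $a_j=0$ otherwise; play \eqref{eq:play} during $\I_0$
\FOR{$j=1,2,\dots$}
 \WHILE{at least $2d+1$ of the $b(\tau_j)$ bits are unspent, and ($l+1$ is unmarked or $l+1<j$)}
  \STATE increase $l$ by one
  \STATE if $l$ is marked, ask whether $\|\widetilde B_l-B_*\|_\infty\le L4^{-l}$, and if so set $Z_l=\widetilde B_l$
  \STATE if $Z_l$ is not yet set, cut $\{B:\|B-Z_{l-1}\|_\infty\le L4^{1-l}\}$ into $4^d$ equal cubes, ask which one contains $B_*$, and let $Z_l$ be its centre
 \ENDWHILE
 \STATE set $B_j=Z_l$, compute $K_j$ from \eqref{eq:gain}, and play \eqref{eq:play} during $\I_j$
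\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $f$ be a regular rate and $b$ a budget with $b(1)\ge b_0$. The following are equivalent.
\begin{enumerate}
\item[(a)] Some scheme with budget $b$ has $\sup_{\theta_*\in\Theta}\E\Reg_T\le Cf(T)$ for all $T$.
\item[(b)] Some scheme with budget $b$ has $\sup_T\E\Reg_T/f(T)<\infty$ for every $\theta_*$ in a subset of $\Theta$ of positive Lebesgue measure.
\item[(c)] There is a constant $C$ such that, for all $T$,
\begin{equation}\label{eq:crit}
b(T)\ \ge\ \frac{nm}2\log\frac T{f(T)}-C\sum_{t=1}^T\frac{f(t)}{t^{3/2}} .
\end{equation}
\end{enumerate}
In (a), all bits after the first $b_0$ can be taken to answer questions about $B_*$ alone.
\end{theorem}

\begin{corollary}\label{cor:phase}
Let $b(t)=b_0+\beta\log t$ with $0\le\beta<nm/2$. Some scheme with budget $b$ has $\sup_{\theta_*\in\Theta}\E\Reg_T\le Cf_\beta(T)$ for all $T$. Every scheme with budget $b$ has
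\[
\limsup_{T\to\infty}\ \E\Reg_T/f_\beta(T)>0\qquad\text{for Lebesgue-almost every }\theta_*\in\Theta .
\]
\end{corollary}

\begin{proposition}\label{prop:known}
For the same budget and each fixed $T$, there is a scheme, depending on $T$, with $\sup_{\theta_*\in\Theta}\E\Reg_T\le CT^{1/2-\beta/(nm)}$.
\end{proposition}

The first term on the right of~\eqref{eq:crit} is the number of bits needed to dictate $K_*$ with squared error $f(T)/T$. The second is all that the controller's own data can save. For $f(T)=\sqrt T$ the saving covers everything. For $f(T)=T^\rho$ with $\rho<1/2$ it is bounded, so the whole trajectory is worth only $\mathcal O(1)$ bits of hint.

The reason is one of timing. Regret $t^\rho$ requires accuracy $t^{-(1-\rho)/2}$ at time $t$, while the exploration affordable by then gives accuracy $t^{-\rho/2}$. When $\rho<1/2$, each digit of $B_*$ is needed before the data can supply it. With a known horizon, the controller can explore first and keep the hints for the later digits, much as in source coding with side information~\cite{WZ}.

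The proof proceeds as follows. Lemmas~\ref{lem:epoch} and~\ref{lem:bits} bound the cost and the bit consumption of Algorithm~\ref{alg}. Lemma~\ref{lem:est} shows that a scheme with small regret identifies the system. Lemma~\ref{lem:info}, the main step, bounds the information that such a scheme can collect. Lemma~\ref{lem:lower} compares the two.

Let $\F_j$ be generated by all the amplitudes and by $w_t,\xi_t$ for $t<\tau_j$.

\begin{lemma}\label{lem:epoch}
Suppose that the controller follows \eqref{eq:play} and \eqref{eq:gain}, with amplitudes independent of $(w_t,\xi_t)_{t\ge1}$ and with any $\F_j$-measurable estimates $B_j$. Then $\E[\|x_t\|^p\mid\F_0]\le C_p$ for every $p\ge1$, and
\begin{align}
\E\sum_{t\in\I_j}\|v_t\|^2&\le C\big(1+\tau_j\E a_j^2+\tau_j\E\cut{B_j-B_*}^2\big),\label{eq:cost}\\
\E\big[\|\widetilde B_j-B_*\|^2\mid\F_j\big]&\le\frac C{a_j^2\tau_j}\Big(1+\frac{\|x_{\tau_j}\|^2}{\tau_j}\Big)\qquad\text{when }a_j>0.\label{eq:meas}
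\end{align}
If $a_j=1$ surely, then $\E\|\widetilde B_j-B_*\|^4\le C\tau_j^{-2}$. The constants do not depend on how the $a_j$ and $B_j$ are chosen.
\end{lemma}
\begin{proof}
Since $\U$ is safe and compact, there is $\gamma\in(0,1)$ such that, for $s\le t$,
\begin{equation}\label{eq:stable}
\|x_t\|\le C\gamma^{t-s}\|x_s\|+C\sum_{r=s}^{t-1}\gamma^{t-r}(\|w_r\|+\|\xi_r\|).
\end{equation}
This gives the moment bounds, and also
\begin{equation}\label{eq:energy}
\E\Big[\sum_{t\in\I_j}\|x_t\|^2\Bigm|\F_j\Big]\le C(\tau_j+\|x_{\tau_j}\|^2).
\end{equation}
Epoch $0$ contributes a constant to $\E D_T$. For $j\ge1$, Lemma~\ref{lem:ls} with noise $w_t+a_{j-1}B_*\xi_t$ gives $\E\cut{\widetilde F_{j-1}-A_*-B_*K_{j-1}}^2\le C/\tau_j$. The projection is nonexpansive, $\U$ is bounded, and $K(\cdot)$ is Lipschitz on $\U$. Hence
\[
\E\|K_j-K_*\|^2\le C\big(\tau_j^{-1}+\E\cut{B_j-B_*}^2\big).
\]
Now $v_t=(K_j-K_*)x_t+a_j\xi_t$, so \eqref{eq:cost} follows from \eqref{eq:energy} and the boundedness of $K_j$. Finally,
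\[
a_j|\I_j|(\widetilde B_j-B_*)=\sum_{t\in\I_j}\Big[\big((A_*+B_*K_j)x_t+w_t\big)\xi_t^\top+a_jB_*(\xi_t\xi_t^\top-I_m)\Big]
\]
is a sum of martingale differences. Their orthogonality and \eqref{eq:energy} give \eqref{eq:meas}. Burkholder's inequality~\eqref{eq:burk} gives the fourth moment.
\end{proof}

In Algorithm~\ref{alg}, let $\nu_l$ be the price of level $l$ in bits. It is $2d$ if $l$ is unmarked. If $l$ is marked, it is $1$ when $\|\widetilde B_l-B_*\|_\infty\le L4^{-l}$ and $2d+1$ otherwise. This defines $\nu_l$ whether or not level $l$ is ever reached. Put $N_l=\nu_1+\dots+\nu_l$.

\begin{lemma}\label{lem:bits}
If $L$ is large enough, then $\E\,16^{N_l/d}\le C\,256^{l}\prod_{i=1}^l(1-q_i/2)$ for all $l\ge0$.
\end{lemma}
\begin{proof}
Let $\iota_l$ be the indicator that $l$ is marked, and let $\chi_l=16^{\nu_l/d-2}$. Then $\chi_l=1$ for an unmarked index, $\chi_l\le1/16$ for an accurate measurement, and $\chi_l\le16$ always. For marked $l$ we have $a_l^2\tau_l=16^l$. By~\eqref{eq:meas} and Chebyshev's inequality, for large $L$ the measurement is inaccurate with conditional probability at most $\frac1{64}(1+\|x_{\tau_l}\|^2/\tau_l)$. Therefore
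\[
\E[\chi_l\mid\F_l]\le2^{-\iota_l}+\|x_{\tau_l}\|^2/\tau_l .
\]
The marks are $\F_0$-measurable. The product $\chi_1\cdots\chi_{l-1}$ is $\F_l$-measurable and at most $16^{l}$. Hence $X_l=\E[\chi_1\cdots\chi_l\mid\F_0]$ satisfies $X_l\le2^{-\iota_l}X_{l-1}+C16^{-l}$. It follows that
\[
2^{\iota_1+\dots+\iota_l}X_l\le1+C\sum_{i\ge1}8^{-i}.
\]
Average the resulting bound on $X_l$ over the independent marks, using $\E2^{-\iota_i}=1-q_i/2$.
\end{proof}

We turn to the converse. In the next three lemmas the scheme is arbitrary and has budget $b$. The system $\theta_*$ is drawn from a prior $\mu$ on $\Theta_\eta$, independently of the seed and the noise. Expectations include this draw, and we assume that
\begin{equation}\label{eq:g}
1+\E D_T\le g(T)\le C_1\sqrt T\qquad\text{for all }T .
\end{equation}
By Lemma~\ref{lem:regret}, $\E\sum_{t\le T}\|x_t\|^2\le CT$. Put $t_j=2^j$. Let $\Hist_j$ consist of the seed, the states up to $x_{t_j}$, and the bits received before time $t_j$. Let $\bar K_j$ and $\bar F_j$ be the regressions of $u_t$ and of $x_{t+1}$ on $x_t$ over $t<t_j$. Both are functions of $\Hist_j$. In Lemmas~\ref{lem:est} and~\ref{lem:info} the constants depend on $\eta$ and $C_1$, but not on $\mu$.

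\begin{lemma}\label{lem:est}
There is an estimator $\widehat\theta_j=(\widehat A_j\ \widehat B_j)$, a function of $\Hist_j$, such that
\[
\E\|\widehat\theta_j-\theta_*\|^2+\E\cut{\bar K_j-K_*}^2\le\frac{Cg(t_j)}{t_j},\qquad
\E\cut{A_*+B_*\bar K_j-\bar F_j}^2\le\frac C{t_j}.
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:ls} to the three relations
\[
u_t=K_*x_t+v_t,\qquad x_{t+1}=F_*x_t+w_t+B_*v_t,\qquad x_{t+1}-B_*u_t=A_*x_t+w_t .
\]
The first two give $\E\cut{\bar K_j-K_*}^2+\E\cut{\bar F_j-F_*}^2\le Cg(t_j)/t_j$. The third gives the last claim. Let $\widehat\theta_j$ be a measurable minimizer of $\|K(\theta)-\bar K_j\|+\|F(\theta)-\bar F_j\|$ over the compact set $\Theta_\eta$. By Lemma~\ref{lem:inverse}, $\|\widehat\theta_j-\theta_*\|\le C(\cut{\bar K_j-K_*}+\cut{\bar F_j-F_*})$.
\end{proof}

The data reveal the closed-loop matrix at no cost, and the hints may tie its digits to those of $B_*$ in any way. So we must count the information about all of $\theta_*$. We also cannot afford to lose a constant per epoch, since that would move the threshold. We bound the information by the redundancy of a mixture code, as in~\cite{Ris,YB}; see~\cite{Rag} for information bounds in adaptive control. Our code keeps one mixture over $A$ forever, but starts a new mixture over $B$ at each time $t_l$. The comparison with a shifted Gaussian below is a device from~\cite{KN}.

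\begin{lemma}\label{lem:info}
For all $j\ge0$,
\[
I(\theta_*;\Hist_j)\le b(t_j)+\frac{n^2}2\log t_j+C\sum_{l=0}^j\frac{g(t_l)}{\sqrt{t_l}} .
\]
\end{lemma}
\begin{proof}
Let $\varphi$ be the density of $w_t$, and let $\pi$ be the law of an $n\times n$ matrix with independent $\mathcal N(0,\sigma^2)$ entries. With sums and products over $s<t$, define
\begin{gather*}
p_t(B)=\int\prod_s\varphi(x_{s+1}-Ax_s-Bu_s)\,\pi(dA),\qquad V_t=I_n+\sum_s x_sx_s^\top,\\
Y_t=\sum_s u_su_s^\top-\Big(\sum_s u_sx_s^\top\Big)V_t^{-1}\Big(\sum_s x_su_s^\top\Big)\succeq0 .
\end{gather*}
Gaussian integration gives
\begin{equation}\label{eq:gauss}
-\ln p_t(B)=-(t-1)\ln\varphi(0)+\frac n2\ln\det V_t+\frac1{2\sigma^2}\min_A\Big\{\sum_s\|x_{s+1}-Ax_s-Bu_s\|^2+\|A\|^2\Big\}.
\end{equation}
The minimum is a quadratic polynomial in $B$ with quadratic part $\Tr(BY_tB^\top)$. Moreover,
\begin{equation}\label{eq:trY}
\Tr Y_t=\min_K\Big\{\sum_s\|u_s-Kx_s\|^2+\|K\|^2\Big\}\le D_t+\|K_*\|^2 .
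\end{equation}

Let $\pi_l$ be the Gaussian law on $\real^{n\times m}$ with mean $\widehat B_l$ and independent entries of variance $t_l^{-1/2}$. We define a reference law for $\Hist_j$ that does not involve $\theta_*$. Draw the seed and run the given controller, answering each request with a fair coin. When $x_{t_l}$ has been generated, draw a hidden matrix $B\sim\pi_l$. For $t_l\le t<t_{l+1}$, draw $x_{t+1}$ from $p_{t+1}(B)/p_t(B)$, which is a probability density in $x_{t+1}$. Given the seed, the states and bits then have density
\[
2^{-N}\prod_{l<j}\int e^{-\psi_l(B)}\pi_l(dB),\qquad \psi_l(B)=-\ln\frac{p_{t_{l+1}}(B)}{p_{t_l}(B)},
\]
with respect to Lebesgue and counting measure. Here $N\le b(t_j)$ is the number of bits. Their true density, given $\theta_*$ and the seed, equals $\prod_{s<t_j}\varphi(w_s)$ at the realized history. Mutual information is at most the expected log-likelihood ratio against any such reference law. Thus
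\begin{equation}\label{eq:redund}
I(\theta_*;\Hist_j)\ln2\le b(t_j)\ln2+\E\Big[\sum_{s<t_j}\ln\varphi(w_s)-\sum_{l<j}\ln\int e^{-\psi_l}d\pi_l\Big].
\end{equation}

Fix $\theta_*$ and the history, and let $\pi_l'$ be $\pi_l$ translated to have mean $B_*$. Jensen's inequality and the quadratic form of $\psi_l$ give
\begin{align*}
-\ln\int e^{-\psi_l}d\pi_l&\le\int\psi_l\,d\pi'_l+\int\ln\frac{d\pi_l'}{d\pi_l}\,d\pi_l'\\
&=\psi_l(B_*)+\frac{n\,\Tr(Y_{t_{l+1}}-Y_{t_l})}{2\sigma^2\sqrt{t_l}}+\frac{\sqrt{t_l}}2\,\|\widehat B_l-B_*\|^2 .
\end{align*}
By \eqref{eq:trY} and Lemma~\ref{lem:est}, the last two terms have total expectation at most $C(g(t_l)+g(t_{l+1}))/\sqrt{t_l}$. The terms $\psi_l(B_*)$ telescope, because $p_1=1$. Taking $A=A_*$ in~\eqref{eq:gauss},
\[
\sum_{l<j}\psi_l(B_*)=-\ln p_{t_j}(B_*)\le-\sum_{s<t_j}\ln\varphi(w_s)+\frac n2\ln\det V_{t_j}+\frac{\|A_*\|^2}{2\sigma^2}.
\]
Finally, $\E\ln\det V_{t_j}\le n\ln\E\Tr V_{t_j}\le n\ln(Ct_j)$. Insert these bounds in~\eqref{eq:redund}. Additive constants are absorbed because $g(1)\ge1$.
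\end{proof}

\begin{lemma}\label{lem:lower}
If $\mu$ is uniform on a set of positive Lebesgue measure, then for all $j\ge0$,
\begin{equation}\label{eq:lower}
b(t_j)\ge\frac d2\log\frac{t_j}{g(t_j)}-C\sum_{l=0}^j\frac{g(t_l)}{\sqrt{t_l}} .
\end{equation}
\end{lemma}
\begin{proof}
If a $k$-dimensional vector $X$ can be estimated from $Y$ with mean squared error $\varepsilon$, then $h(X\mid Y)\le\frac k2\log(C_k\varepsilon)$, by the Gaussian maximum entropy bound~\cite{CT}. Estimate $B_*$ by $\widehat B_j$. Given $B_*$ as well, estimate $A_*$ by projecting $\bar F_j-B_*\bar K_j$ onto a fixed ball that contains all possible $A_*$. Since $h(\theta_*)$ is finite, Lemma~\ref{lem:est} yields
\[
I(\theta_*;\Hist_j)=h(\theta_*)-h(B_*\mid\Hist_j)-h(A_*\mid B_*,\Hist_j)\ge\frac d2\log\frac{t_j}{g(t_j)}+\frac{n^2}2\log t_j-C .
\]
Compare this with Lemma~\ref{lem:info}. The terms $\frac{n^2}2\log t_j$ cancel.
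\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly (a) implies (b).

\emph{(b) implies (c).} Almost every $A$ is invertible, and $f(T+1)\le2f(T)$. By Lemma~\ref{lem:regret} and countable additivity, there are $\eta$, $C'$ and a set of positive measure in $\Theta_\eta$ on which $1+\E D_T\le C'f(T)$ for all $T$. Apply Lemma~\ref{lem:lower} to the uniform prior on this set, with $g=C'f$. For $t_j\le T<t_{j+1}$ we have $b(T)\ge b(t_j)$ and $T/f(T)\le2t_j/f(t_j)$. Since $f(t)/\sqrt t$ is nonincreasing, we also have $\sum_{l\le j}f(t_l)/\sqrt{t_l}\le C\sum_{t\le T}f(t)t^{-3/2}$. So \eqref{eq:lower} gives \eqref{eq:crit}.

\emph{(c) implies (a).} Both statements are unchanged when $f$ is scaled, so assume $f(1)=1$. It suffices to arrange that
\begin{equation}\label{eq:goal}
\E a_j^2+\E\cut{B_j-B_*}^2\le Cf(\tau_j)/\tau_j\qquad(j\ge1).
\end{equation}
Indeed, Lemma~\ref{lem:regret}, \eqref{eq:cost} and regularity then give
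\[
\E\Reg_T\le C\sum_{j:\,\tau_j\le T}f(\tau_j)\le C\sum_{t\le T}f(t)/t\le Cf(T).
\]
The sequence $c_j=f(\tau_j)/\sqrt{\tau_j}$ is nonincreasing and at most $1$. If its limit is positive, take $a_j=\tau_j^{-1/4}$ in every epoch and $B_j=\widetilde B_{j-1}$. This uses no bits beyond the first $b_0$, and \eqref{eq:meas} gives~\eqref{eq:goal}.

Suppose now that $c_j\to0$. Let $k_j=\lfloor\log_{16}(\tau_j/f(\tau_j))\rfloor$, so that $k_j\ge j$. Condition~\eqref{eq:crit} at $T=\tau_j$ gives $b(\tau_j)\ge2dk_j-C\sum_{i\le j}c_i$. Thus there is a constant $C_*>0$ with
\[
256^{k_j}16^{-b(\tau_j)/d}\le\exp\Big(C_*\sum_{i=0}^jc_i\Big).
\]
Run Algorithm~\ref{alg} with $q_i=\min\{1,2C_*c_i\}$ and with $L$ as in Lemma~\ref{lem:bits}. All but finitely many $q_i$ equal $2C_*c_i$, and $k_j\ge j$. Therefore
\begin{equation}\label{eq:slack}
256^{k_j}16^{-b(\tau_j)/d}\prod_{i=1}^{k_j}(1-q_i/2)\le C .
\end{equation}
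Let $\ell_j$ be the level reached at time $\tau_j$, so that $\|B_j-B_*\|^2\le C16^{-\ell_j}$. If $\ell_j=l$, then either $l+1$ is marked and $l+1\ge j$, or $N_l>b(\tau_j)-b_0-2d-1$. For $l\le k_j$, Markov's inequality and Lemma~\ref{lem:bits} bound the probability of the second event by
\[
C\,256^{l}\,16^{-b(\tau_j)/d}\prod_{i=1}^l(1-q_i/2)\le C\,128^{\,l-k_j},
\]
where we used \eqref{eq:slack} and $1-q_i/2\ge1/2$. Consequently
\[
\E16^{-\ell_j}\le16^{-k_j}+\sum_{i\ge j}q_i16^{1-i}+C\sum_{l\le k_j}16^{-l}128^{\,l-k_j}\le C\big(16^{-k_j}+q_j16^{-j}\big).
\]
Both $16^{-k_j}$ and $q_j16^{-j}=\E a_j^2$ are at most $Cf(\tau_j)/\tau_j$. This proves~\eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:phase}]
For $f=f_\beta$, the sum in~\eqref{eq:crit} has order $\log T$, $\log\log T$ and $1$ in the three cases of~\eqref{eq:fbeta}. In each case $\frac d2\log(T/f_\beta(T))-\beta\log T$ has at most the same order. So (c) holds, and the upper bound follows.

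Suppose that the lower bound fails on a set of positive measure. By Lemma~\ref{lem:regret}, $\E D_T/f_\beta(T)\to0$ on that set. By Egorov's theorem, the convergence is uniform on a subset of positive measure of some $\Theta_\eta$. Since $D_T$ is nondecreasing, the uniform prior on this subset satisfies~\eqref{eq:g} with some $g=o(f_\beta)$. The left side of~\eqref{eq:lower} is $b_0+\beta j$. Consider the right side as $j\to\infty$.
\begin{itemize}
\item If $\beta<d/4$, then $g(t_l)/\sqrt{t_l}\to0$, so it is at least $\frac d4j-o(j)$.
\item If $\beta=d/4$, then $g(t_l)/\sqrt{t_l}=o(1/l)$, so it is at least $\frac d4j+\frac d2\log j-o(\log j)$.
\item If $\beta>d/4$, then the sum is bounded, so it is at least $\beta j+\frac d2\log\big(f_\beta(t_j)/g(t_j)\big)-C$.
\end{itemize}
In each case it eventually exceeds $b_0+\beta j$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:known}]
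Choose $i$ with $\tau_i\le T^{1/2-\beta/d}<\tau_{i+1}$. Follow \eqref{eq:play} and \eqref{eq:gain} with $a_i=1$, all other amplitudes zero, and $B_j=0$ for $j\le i$. Let $\kappa\ge0$ be the least integer such that $\|\widetilde B_i-B_*\|_\infty\le2^\kappa\tau_i^{-1/2}$. The fourth moment bound in Lemma~\ref{lem:epoch} gives $\E16^\kappa\le C$.

At the times $\tau_j$ with $j>i$, the controller requests all the bits that the budget allows. The adviser first sends $\kappa$ in unary, using $\kappa+1$ bits. This specifies a cube around $\widetilde B_i$ that contains $B_*$. Each further group of $d$ bits halves the side of the cube. Let $B_j$ be the current centre, which is $\widetilde B_i$ until the first halving. By time $\tau_j$ there have been at least $(\beta\log\tau_j-\kappa)/d-3$ halvings. Hence
\[
\|B_j-B_*\|^2\le C\,16^\kappa\,\tau_i^{-1}\tau_j^{-2\beta/d}\qquad(j>i).
\]
Lemma~\ref{lem:regret} and \eqref{eq:cost} give $\E\Reg_T\le C(\tau_i+\log T+T^{1-2\beta/d}/\tau_i)\le CT^{1/2-\beta/d}$.
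\end{proof}

\section{A Single Hint}\label{sec:single}
Suppose now that one hint of unlimited length is given before control begins, and none afterwards. Such a hint amounts to naming a set $S$ that contains $\theta_*$. For example, revealing $B_*$ as in~\cite{CCK} leaves a set of dimension $n^2$. We ask how large $S$ can be.

Call $S\subset\Theta$ \emph{$\rho$-learnable} if all its systems have invertible $A$, and one controller that requests no bits has $\sup_T\E\Reg_T/T^\rho<\infty$ for every $\theta_*\in S$. Invertibility excludes trivial examples such as $A=0$, where $B$ does not affect the optimal gain. Let $s(\rho)$ be the supremum of the Hausdorff dimensions of the $\rho$-learnable sets.

\begin{theorem}\label{thm:dim}
We have $s(1/2)=n^2+nm$, while
\begin{equation}\label{eq:dim}
s(\rho)=\min\Big\{\frac{n^2}{1-\rho},\ n^2+nm\rho\Big\}\qquad\text{for }0<\rho<\tfrac12 .
\end{equation}
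\end{theorem}

Thus a hint must remove more than $nm/2$ dimensions to lower the exponent at all. Letting $\rho\to0$ shows that polylogarithmic regret forces dimension at most $n^2$. In this sense no hint that gives polylogarithmic regret reveals less than $B_*$ does. The expression~\eqref{eq:dim} is also the dimension of the graph of a fractional Brownian field of index $1-\rho$ from $\real^{n^2}$ to $\real^{nm}$~\cite{Kah}. Our construction imitates such a graph, in coordinates that change with the optimal gain.

\begin{lemma}\label{lem:dimup}
For $0<\rho<1/2$, the Hausdorff dimension of a $\rho$-learnable set is at most the right side of~\eqref{eq:dim}.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:regret}, the set is a countable union of sets $S'$, each contained in some $\Theta_\eta$, on each of which $1+\E D_T\le C'T^\rho$ for some $C'$. It suffices to bound the upper box dimension of one such $S'$.

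Put $t=t_j$ and $\epsilon=t^{-(1-\rho)/2}$. Let $\mu$ be uniform on a $\delta$-separated subset of $S'$ with $M$ points, where $\delta$ is either $\epsilon$ or $t^{-1/2}$. Since $\rho<1/2$, Lemma~\ref{lem:info} with $b=0$ gives $I(\theta_*;\Hist_j)\le\frac{n^2}2\log t+C$. Fix $p\in(0,1)$. By Lemma~\ref{lem:est} there is $\Lambda$ such that, for large $j$, with probability at least $1-p$,
\[
\|\theta_*-\widehat\theta_j\|\le\Lambda\epsilon,\qquad\|A_*+B_*\bar K_j-\bar F_j\|\le\Lambda t^{-1/2},\qquad\|\bar K_j\|\le\Lambda .
\]
Given $\Hist_j$, these conditions confine $\theta_*$ to a list of at most $k$ of the $M$ points. For $\delta=\epsilon$ we can take $k=C_\Lambda$. For $\delta=t^{-1/2}$ we can take $k=C_\Lambda t^{d\rho/2}$. Indeed, $C_\Lambda(\epsilon\sqrt t)^d$ balls of radius $t^{-1/2}$ cover the possible $B_*$, and for each of them the possible $A_*$ lie in a ball of radius $C_\Lambda t^{-1/2}$.

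Conditioning on whether $\theta_*$ is in the list gives Fano's bound $H(\theta_*\mid\Hist_j)\le1+\log k+p\log M$. Hence
\[
(1-p)\log M\le\frac{n^2}2\log t+\log k+C .
\]
Divide by $\log(1/\delta)$, let $j\to\infty$, and then let $p\to0$. The two choices of $\delta$ give the bounds $n^2/(1-\rho)$ and $n^2+d\rho$.
\end{proof}

\begin{lemma}\label{lem:dimlow}
Let $0<r<\rho<1/2$ and $0<s<\min\{n^2/(1-r),\,n^2+dr\}$. There is a $\rho$-learnable set of Hausdorff dimension at least $s$.
\end{lemma}
\begin{proof}
\emph{The set.} Take a safe ball $\U\subset\Theta$ on which $A$ is invertible. For $\theta=(A\ B)$ and $\phi\in\U$ write $F(\theta,\phi)=A+BK(\phi)$, which is linear in $\theta$. Put $\delta_l=1/l!$ and $\epsilon_l=\delta_l^{1-r}$. Let $\mathcal G_l$ be a $10\delta_{l+1}$-separated subset of the ball of radius $\delta_l$ in $\real^{n\times n}$, with at least $cl^{n^2}$ points.

We build a tree whose root is the centre of $\U$, placed at a large level $l_0$. A node $\phi$ of level $l$ has one child
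\[
\phi+\big(G-WK(\phi)\ \ \ W\big)
\]
for each $G\in\mathcal G_l$. Every child has its own independent label $W$, uniform in the ball of radius $\epsilon_l$ in $\real^{n\times m}$. A step from level $l$ has length at most $C\epsilon_l$. So for large $l_0$ all nodes lie in $\U$, and each branch $(\phi_l)$ converges to some $\theta$ with $\|\theta-\phi_l\|\le C\epsilon_l$. Let $S$ be the set of these limits.

If the branch uses the pairs $(G_i,W_i)$, then
\[
F(\theta,\phi_l)-F(\phi_l)-G_l=\sum_{i>l}\Big[G_i+W_i\big(K(\phi_l)-K(\phi_i)\big)\Big].
\]
The norm of this sum is at most $2\delta_{l+1}+C\epsilon_l^2$. Since $r<1/2$, for large $l_0$ we obtain
\begin{equation}\label{eq:read}
\|F(\theta,\phi_l)-F(\phi_l)-G_l\|\le3\delta_{l+1}.
\end{equation}

\emph{Its dimension.} Fix two sequences $(G_i)$ and $(G_i')$ that first differ at $i=l$, and let $\theta=(A\ B)$ and $\theta'=(A'\ B')$ be their limits. By~\eqref{eq:read}, $\|F(\theta-\theta',\phi_l)\|\ge4\delta_{l+1}$, so $\|\theta-\theta'\|\ge c\delta_{l+1}$. Also, $B-B'$ is $W_l$ plus an independent term, so it has density at most $C\epsilon_l^{-d}$. For $0<a<\min\{s,d\}$ this gives $\E\|B-B'\|^{-a}\le C\epsilon_l^{-a}$, and hence
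\[
\E\|\theta-\theta'\|^{-s}\le C\delta_{l+1}^{a-s}\epsilon_l^{-a}=\delta_l^{\,ar-s-o(1)} .
\]
Let $\mu$ be the law of the limit when the $G_i$ are independent and uniform on $\mathcal G_i$, with the labels fixed. Two independent sequences agree before level $l$ with probability at most $\delta_l^{\,n^2-o(1)}$. Averaging over the labels,
\[
\E\iint\|\theta-\theta'\|^{-s}\mu(d\theta)\mu(d\theta')\le\sum_{l\ge l_0}\delta_l^{\,n^2+ar-s-o(1)} .
\]
The assumption on $s$ says that $s<n^2+r\min\{s,d\}$, so $a$ can be chosen to make this sum finite. A set that carries a probability measure of finite $s$-energy has Hausdorff dimension at least $s$~\cite[Theorem~4.13]{Fal}. Fix labels for which the energy is finite.

\emph{The controller.} Choose $r<r'<\rho$. In each epoch $\I_j$, start again from the root. At a node $\phi$ of level $l$, play $u_t=K(\phi)x_t$ for $T_l=\lceil\tau_j^{\rho-r'}\delta_{l+1}^{-2}\rceil$ steps. Regress $x_{t+1}$ on $x_t$ over these steps, and move to the child whose $F(\phi)+G$ is nearest to the result. Continue until the epoch ends.

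All gains come from $\U$, so \eqref{eq:stable} bounds every moment of the state. By~\eqref{eq:read}, a move from a correct node is correct whenever the regression error is at most $\delta_{l+1}$. By Lemma~\ref{lem:ls} with a large $p$, that error is exceeded with probability at most $C_p(T_l\delta_{l+1}^2)^{-p/2}\le C\tau_j^{-3}$. So the epoch contains a wrong move with probability at most $C\tau_j^{-2}$. By the Cauchy--Schwarz inequality, this event contributes at most $C$ to $\E\sum_{t\in\I_j}\|v_t\|^2$. At a correct node of level $l$ we have $\|v_t\|\le C\epsilon_l\|x_t\|$. Using $\min\{T_l,\tau_j\}\le T_l^{1-r'}\tau_j^{r'}$, we get
\[
\E\sum_{t\in\I_j}\|v_t\|^2\le C+C\sum_l\epsilon_l^2\min\{T_l,\tau_j\}\le C+C\tau_j^\rho\sum_l(l+1)^2\delta_l^{2(r'-r)}\le C\tau_j^\rho .
\]
Sum over the epochs that start by time $T$ and apply Lemma~\ref{lem:regret}. This gives $\E\Reg_T\le CT^\rho$ on $S$.
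\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
Lemma~\ref{lem:dimup}, and Lemma~\ref{lem:dimlow} with $r\uparrow\rho$, give~\eqref{eq:dim}. A safe ball in $\Theta$ on which $A$ is invertible is $\frac12$-learnable, by Corollary~\ref{cor:phase} applied to that ball with $b_0=\beta=0$. Its dimension is $n^2+nm$.
\end{proof}

\appendix
\section*{Appendix A.}
\setcounter{section}{1}
\setcounter{theorem}{0}

The following facts are standard. We prove them in the forms used above.

\begin{lemma}\label{lem:regret}
For every scheme, every $\theta_*\in\Theta$ and every $T$,
\[
\E\Reg_T\le C\,\E D_T,\qquad\E D_T\le C\,(\E\Reg_{T+1}+C),\qquad\E\sum_{t\le T}\|x_t\|^2\le C(T+\E D_T).
\]
\end{lemma}
\begin{proof}
In each inequality we may assume that the right side is finite. Then all second moments used to prove it are finite. Completing the square with~\eqref{eq:ric} and summing over time gives
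\[
\E\Reg_T+\E x_{T+1}^\top P_*x_{T+1}=\Sigma_T,\qquad\Sigma_T=\E\sum_{t\le T}v_t^\top(R+B_*^\top P_*B_*)v_t .
\]
This proves the first inequality, and the third follows because $Q\succ0$. Choose $\alpha\in(0,1)$ with $\alpha P(\theta)\preceq Q$ on $\Theta$. Then
\[
\E\Reg_{T+1}\ge\E\Reg_T+\alpha\E x_{T+1}^\top P_*x_{T+1}-J_*=(1-\alpha)\E\Reg_T+\alpha\Sigma_T-J_* .
\]
Induction from $\Reg_0=0$ gives $\E\Reg_T\ge-J_*/\alpha$. Hence $\E\Reg_{T+1}\ge\alpha\Sigma_T-J_*/\alpha$, which implies the second inequality.
\end{proof}

We use Burkholder's inequality~\cite{Bur} in the following form. For $p\ge2$ and martingale differences $\Gamma_1,\dots,\Gamma_N$ in a fixed finite-dimensional space,
\begin{equation}\label{eq:burk}
\E\Big\|\sum_t\Gamma_t\Big\|^p\le C_pN^{p/2}\max_t\E\|\Gamma_t\|^p .
\end{equation}

\begin{lemma}\label{lem:ls}
Under any scheme, let $\I$ be a deterministic block of $N\ge1$ times with $\E\sum_{t\in\I}\|x_t\|^2\le C_2N$. Suppose that $y_t=Mx_t+\zeta_t+e_t$ on $\I$. Here $M$ may be random, and the $\zeta_tx_t^\top$ are martingale differences with $\E\|\zeta_tx_t^\top\|^2\le C_2\E\|x_t\|^2$. Then the regression $\widehat M$ of $y_t$ on $x_t$ over $\I$ satisfies
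\[
\E\cut{\widehat M-M}^2\le\frac CN\Big(1+\E\sum_{t\in\I}\|e_t\|^2\Big).
\]
If $e_t=0$ and each moment of $x_t$ and $\zeta_t$ is bounded uniformly in $t$, then also $\E\cut{\widehat M-M}^p\le C_pN^{-p/2}$ for all $p\ge2$.
\end{lemma}
\begin{proof}
We may assume $N\ge2$. For $t\ge2$ write $x_t=z_t+w_{t-1}$, with $z_t=A_*x_{t-1}+B_*u_{t-1}$. Then $\E\|z_t\|^2\le\E\|x_t\|^2$ and $x_tx_t^\top\succeq\sigma^2I_n+\Gamma_t$, where
\[
\Gamma_t=z_tw_{t-1}^\top+w_{t-1}z_t^\top+w_{t-1}w_{t-1}^\top-\sigma^2I_n .
\]
The $\Gamma_t$ are martingale differences, and their sum over $\I\setminus\{1\}$ has second moment at most $CN$. By Chebyshev's inequality, $V=\sum_{t\in\I}x_tx_t^\top\succeq\frac14N\sigma^2I_n$ except with probability $C/N$. When this bound holds,
\[
\widehat M-M=\Big(\sum\zeta_tx_t^\top\Big)V^{-1}+\Big(\sum e_tx_t^\top\Big)V^{-1}.
\]
The first claim follows from $\E\|\sum\zeta_tx_t^\top\|^2\le CN$ and $\|(\sum e_tx_t^\top)V^{-1/2}\|^2\le\sum\|e_t\|^2$. For the second claim, bound both martingales by~\eqref{eq:burk}. The exceptional probability is then at most $C_pN^{-p/2}$.
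\end{proof}

The last lemma is a quantitative form of an observation of Polderman~\cite{Pol}; see also~\cite[Theorem~2]{FTM}.

\begin{lemma}\label{lem:inverse}
For $\theta,\theta'\in\Theta_\eta$ we have $\|\theta-\theta'\|\le C\big(\|F(\theta)-F(\theta')\|+\|K(\theta)-K(\theta')\|\big)$.
\end{lemma}
\begin{proof}
By~\eqref{eq:ric}, $A=(I_n+BR^{-1}B^\top P)F$. So $F$ is invertible on $\Theta_\eta$, and
\[
P=\sum_{i\ge0}(F^\top)^i(Q+K^\top RK)F^i,\qquad B=-P^{-1}(F^\top)^{-1}K^\top R,\qquad A=F-BK .
\]
These formulas express $\theta$ as a smooth function of $(F,K)$ on the open set where $F$ is stable and invertible. This function is Lipschitz on the compact image of $\Theta_\eta$.
\end{proof}

\end{document}
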